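# The Number of Optimal Two-Medians on Manhattan Meshes

Claude

*Autonomous unpublished manuscript*

We ask how many solutions the weighted two-median problem can have on a mesh under the Manhattan ($L_1$) metric. To exclude trivial continua of solutions, we count only strict local minima of the cost. On a planar mesh with $m$ columns and $n$ rows ($m\ge n$), their maximum number is $\Theta(\min\{m^2,mn^2\})$. On a uniform $M\times N$ mesh it is $\Theta(MN)$. In every fixed dimension $d\ge3$, the maximum on a nonuniform mesh of side $n$ is $\Theta(n^{2d})$, a constant fraction of all pairs of vertices. Each of these bounds is attained by globally optimal solutions. The construction also shows that the two-median problem is W[1]-hard with respect to the dimension.

**Keywords:** two-median; mesh; local optima; combinatorial bounds

## 1. INTRODUCTION

An instance of the *two-median* problem is a set of weighted requests. The task is to place two medians so that the weighted sum of the distances from the requests to their nearest medians is smallest. In an optimal solution, each median is an optimal one-median of the requests it serves. Cooper's alternating heuristic [3] searches for a pair with this property. Brimberg and Drezner [1] discuss how such searches behave, including on a small example under the Manhattan metric.

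Exact algorithms also rely on necessary conditions, which they use to shorten the list of pairs to be examined. For Euclidean distances in the plane, a line separates the two groups of requests [5]. For Manhattan meshes with $m$ columns and $n$ rows, $m\ge n$, Lau et al. [9] deduced from the one-median conditions that only $O(m)$ pairs of columns matter when the medians are at least as far apart horizontally as vertically. Golin and Zhang [8] built on this to obtain a bound of $O(mn^2)$ candidate pairs. On a uniform $M\times N$ mesh with suitable independent random weights, they reduced the list to $O(MN\log N)$ pairs with high probability.

Less is known in higher dimensions. Feige [6] proved NP-hardness on the hypercube. Fomin et al. [7] proved that a related cluster selection problem under the $L_1$ metric is W[1]-hard with respect to the dimension and the number of groups.

This article asks how short such a list can be. How many pairs can satisfy all the one-median conditions, and how many can be optimal at once? We count the pairs that are strict local minima of the cost. We know of no earlier matching bounds on their number.

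In the plane the answer is $\Theta(\min\{m^2,mn^2\})$ (Theorem 1). Thus $mn^2$ has the right order when $m\ge n^2$, while an $n\times n$ mesh has only $O(n^2)$ such pairs. On uniform meshes the answer is $\Theta(MN)$, with no assumption on the weights (Theorem 3).

These bounds suggest that the number of solutions might stay linear in the number of vertices on every mesh with equal sides. Our main result is that this fails as badly as possible. For every fixed $d\ge3$, there are nonuniform meshes of side $n$ with $\Omega(n^{2d})$ optimal two-medians, each a strict local minimum with its own partition of the requests (Theorem 2). Hence, from dimension three on, no necessary condition for optimality can discard more than a constant fraction of the pairs in the worst case. On uniform three-dimensional meshes of side $N$ we obtain $\Omega(N^4)$ such solutions (Theorem 4). We do not know whether that bound is tight.

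These are counting results, and they do not bound the time needed to find one solution. In that direction, we prove that the problem is W[1]-hard with respect to $d$ (Theorem 5).

Section 2 gives the basic tools. Sections 3 and 4 treat nonuniform and uniform meshes, respectively. All the lower bounds use one construction as a black box, and Section 5 supplies it.

### 1.1. The Parameters

A $d$-dimensional *mesh* is a product of $d$ finite sets of real numbers. It has *side* $n$ if each set has $n$ elements. A planar $m\times n$ mesh has columns $x_1<\dots<x_m$ and rows $y_1<\dots<y_n$, and we set $x_0=y_0=-\infty$. A mesh is *uniform* if consecutive values differ by the same amount on all axes.

Every vertex has a nonnegative weight, and those of positive weight are the *requests*. Rows and columns may be empty. The total weight is $W$, and $w(\cdot)$ is the weight of the requests that satisfy the stated conditions.

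We write $[K]=\{0,1,\dots,K\}$ and $T[K]=\{0,T,\dots,TK\}$. Constants in asymptotic bounds depend only on $d$. Lower bounds are asserted when all sides exceed such a constant.

### 1.2. Problem Definitions

Let $\|\cdot\|$ be the $L_1$ norm. The *cost* of a pair $S=\{s_1,s_2\}$ of points of $\mathbb R^d$ is

$$cost(S)=\sum_p w(p)\min\{\|p-s_1\|,\|p-s_2\|\}.$$

A pair is *stable* if every other pair sufficiently close to it has strictly larger cost. An *isolated optimum* is a stable pair of minimum cost.

Strictness is needed for the question to have content. Two distant boxes, each with unit requests at two opposite corners, already give a product of two boxes of optimal pairs, all with the same partition. Our upper bounds count all stable pairs, and our lower bounds count only isolated optima.

## 2. PRELIMINARIES

### 2.1. The One-Median Conditions

A *nearest assignment* is a partition $V_1,V_2$ of the requests in which $s_i$ is a nearest median for every request in $V_i$. The following is the strict form of the usual weighted median condition [8, 9].

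**Lemma 1.** *Let $\{s_1,s_2\}$ be stable, and let $V_1,V_2$ be any nearest assignment. On every axis, the requests of $V_i$ strictly on either side of $s_i$ weigh less than $w(V_i)/2$.*

**Proof.** Suppose one side weighs at least half. A small move of $s_i$ toward that side does not increase the cost of the assignment, and so does not increase the cost of the pair. ∎

It follows that each coordinate of $s_i$ is shared by a request, so stable pairs consist of vertices of the mesh. It also follows that $V_i$ determines $s_i$, so different stable pairs have different partitions.

We say that a nondecreasing sequence $F$ *crosses* $\theta$ at $k$ if $F(k-1)\le\theta\le F(k)$ and $F(k-1)<F(k)$. Equivalently, $F(k-1)-\theta$ and $F(k)-\theta$ have different signs in $\{-,0,+\}$. This happens for at most two values of $k$.

**Lemma 2.** *Let $F_1,\dots,F_s$, with $s\le4$, be nondecreasing sequences of total length $K$. Suppose each entry is a monotone function of one common real parameter. Then there are $O(K)$ tuples $(k_1,\dots,k_s)$ such that, for some value of the parameter, every $F_e$ crosses $0$ at $k_e$.*

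**Proof.** The sign of each entry changes at most twice. So the parameter line splits into $O(K)$ points and intervals on which all signs are constant. Each contributes at most $2^s$ tuples. ∎

### 2.2. Prescribed Cost Functions

The two-median cost is a difference of convex functions, a fact used for optimization by Chen et al. [2]. We will need a converse: a large class of such differences can be realized by requests.

Fix positive numbers $L_1,\dots,L_d$ and the index set $I=\{1,\dots,d,1',\dots,d'\}$. For $z\in\mathbb R^I$, let $S(z)$ be the pair

$$s_1=(z_1-L_1,\dots,z_d-L_d),\qquad s_2=(z_{1'}+L_1,\dots,z_{d'}+L_d).$$

A *pattern* is a set $P\subseteq I$ that never contains both $i$ and $i'$. Axis $i$ is *low* if $i\in P$, *high* if $i'\in P$, and *free* otherwise. Put

$$\ell_P(z)=\sum_{j\notin P}z_j-\sum_{j\in P}z_j,\qquad 
\rho_P=\frac{\sum_{\rm low}L_i-\sum_{\rm high}L_i}{\sum_{\rm free}L_i}.$$

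The pattern is *admissible* if it has a free axis and $|\rho_P|\le1/2$.

**Definition 1.** *A* plan *consists of the following data.*

1. *For each $j\in I$, a finite nonempty set $\Gamma_j$ of integers and a convex function $f_j$. We write $\Gamma=\prod_j\Gamma_j$.*
2. *Finitely many* terms *$g(\ell_P(z))$, where $P$ is admissible and $g$ is convex and piecewise linear with finitely many breakpoints.*
3. *For each breakpoint $\tau$ of a term, a* splitting *$\tau=\sum\tau_i$ over the free axes of its pattern.*

*We require that all elements of $\Gamma_i$ and $\Gamma_{i'}$, and all parts $\tau_i$, have absolute value at most $L_i/4$. The* objective *of the plan is*

$$\Phi(z)=\sum_j f_j(z_j)-\sum_{\rm terms}g(\ell_P(z)).$$

The size requirement can always be met by scaling all the $L_i$ by a common factor, which preserves admissibility. When $\Gamma_j$ and $f_j$ are not specified, we take $\Gamma_j=\{0\}$ and $f_j=0$.

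**Lemma 3.** *For every plan there are a set of weighted requests and a constant $C$ with the following properties.*

*(a) For $z\in\Gamma$, we have $cost(S(z))=\Phi(z)+C$. The optimal cost is $\min_\Gamma\Phi+C$.*

*(b) Let $z$ minimize $\Phi$ on $\Gamma$. Suppose that on every axis-parallel segment from $z$ to another point of $\Gamma$, some term is not affine. Then $S(z)$ is an isolated optimum.*

*(c) There is one request for each breakpoint of a term, and there are $O(\sum_j|\Gamma_j|)$ others. Their $i$th coordinates lie in $\Gamma_i-L_i$ or $\Gamma_{i'}+L_i$, or have the form $\pm2L_i$ or $\rho_PL_i+\tau_i/2$.*

The proof is in Section 5. Most of our terms use the standard convex function

$$q_H(t)=\max_{h\in H}\,(2ht-h^2)=t^2-\operatorname{dist}(t,H)^2,$$

where $H\subset\mathbb R$ is finite. Its breakpoints are the midpoints of consecutive elements of $H$. It is not affine on an interval whose endpoints have unique, different nearest elements in $H$.

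## 3. BOUNDS FOR NONUNIFORM MESHES

### 3.1. Upper Bounds in the Plane

In this subsection we do not assume $m\ge n$. Write

$$s_1=(a,b)=(x_i,y_j),\qquad s_2=(a',b')=(x_{i'},y_{j'}).$$

The pair is *standard* if $a'-a\ge b'-b\ge0$. Every pair becomes standard after relabeling, reflecting the mesh, and possibly transposing it. For a stable standard pair, set

$$c=(a+a'+b+b')/2,\qquad u=c-b,\qquad v=c-b'.$$

Then $a\le v\le u\le a'$ and $u+v=a+a'$.

For $p=(x,y)$, let $\bar x$ and $\bar y$ be the points of $[a,a']$ and $[b,b']$ nearest to $x$ and $y$. Then $\|p-s_1\|-\|p-s_2\|=2(\bar x+\bar y-c)$. Since $c-\bar y\in[a,a']$, we obtain a nearest assignment by putting $p$ in $V_1$ exactly when $x+\bar y\le c$. This is the bisector of [8]:

$$p\in V_1\iff\begin{cases}x\le u&\text{if }y\le b,\\ x+y\le c&\text{if }b\le y\le b',\\ x\le v&\text{if }y\ge b'.\end{cases}\tag{1}$$

In particular, $V_1$ contains all requests with $x\le a$, and $V_2$ contains all those with $x>a'$. Let $t=w(V_1)/2$, so that $w(V_2)/2=W/2-t$. Define the nondecreasing sequences

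$$\begin{aligned}X(k)&=w(x\le x_k),&Y_u(k)&=w(x\le u,\ y\le y_k),\\ X'(k)&=X(k)-W/2,&Y'_v(k)&=W/2-w(x>v,\ y>y_k).\end{aligned}$$

Lemma 1 and (1) give

$$\begin{aligned}X(i-1)&<t<X(i),&Y_u(j-1)&<t<Y_u(j),\\ X'(i'-1)&<t<X'(i'),&Y'_v(j'-1)&<t<Y'_v(j').\end{aligned}\tag{2}$$

The two conditions on the left yield the column condition of [9]. We use all four.

**Lemma 4.** *There are $O(m^2(m+n))$ stable standard pairs.*

**Proof.** The sequences $Y_u$ and $Y'_v$ depend only on the positions of $u$ and $v$ among the columns, for which there are $O(m^2)$ choices. Fix one. Apply Lemma 2, with parameter $t$, to $X-t$, $X'-t$, $Y_u-t$ and $Y'_v-t$. ∎

**Lemma 5.** *There are $O(mn+n\kappa)$ stable standard pairs with $j'-j\le\kappa$.*

**Proof.** Lemma 2 applied to $X-t$ and $X'-t$ leaves $O(m)$ choices of $(i,i')$. So there are $O(mn)$ pairs with $j=j'$, and we may assume $j<j'$.

Among the eight endpoints in (2), let $\theta$ be one nearest to $t$, and let $\theta'=2t-\theta$. Both $\theta$ and $\theta'$ lie in all four closed intervals. Therefore $X,X',Y_u,Y'_v$ cross both $\theta$ and $\theta'$ at $i,i',j,j'$, respectively. We distinguish three cases.

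*Case 1: $\theta$ is an entry of $X$ or $X'$.* There are $O(m)$ such values, and each allows at most four choices of $(i,i')$. Fix these, so that $v=a+a'-u$. The entries of $Y_u-\theta$ and $Y'_{a+a'-u}-\theta$ are monotone in $u$. Lemma 2 leaves $O(n)$ choices of $(j,j')$, for a total of $O(mn)$.

*Case 2: $\theta=Y_u(h)$ with $h\in\{j-1,j\}$.* Fix $j$ and $h$, and use $c$ as the parameter. Since $\theta=Y_{c-y_j}(h)$, the entries of $X-\theta$ and $X'-\theta$ are monotone in $c$.

By (1), $\theta'=w(V_1,\ y>y_h)$. For $k\in\{j'-1,j'\}$ we have $k\ge h$, and (1) gives

$$\begin{aligned}Y'_v(k)-\theta'&=W/2-w(V_2,\ y>y_k)-w(V_1,\ y>y_h)\\&=W/2-w(y>y_h)+w(x+y>c,\ y_h<y\le y_k).\end{aligned}$$

Use the last expression to define a sequence for $j\le k\le\min\{n,j+\kappa\}$. It is nondecreasing in $k$, its entries are monotone in $c$, and it crosses $0$ at $j'$. Lemma 2 leaves $O(m+\kappa)$ choices of $(i,i',j')$. There are $O(n)$ choices of $(j,h)$.

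*Case 3: $\theta=Y'_v(h)$ with $h\in\{j'-1,j'\}$.* Fix $j'$ and $h$. Again $\theta=Y'_{c-y_{j'}}(h)$ is monotone in $c$. Now $\theta'=W/2-w(V_2,\ y\le y_h)$. For $k\in\{j-1,j\}$ we have $k\le h$, and

$$Y_u(k)-\theta'=w(y\le y_h)-W/2-w(x+y\le c,\ y_k<y\le y_h).$$

The right side is nondecreasing in $k$ and monotone in $c$. We restrict it to $\max\{0,j'-\kappa-1\}\le k<j'$ and finish as in Case 2. ∎

Now let $m\ge n$. Lemma 5 with $\kappa=n$ gives $O(mn)$ stable pairs that are at least as far apart horizontally as vertically. For the other pairs, we apply both lemmas to the transposed mesh and obtain $O(mn^2)$ and $O(m^2)$.

The count of these other pairs in [8, Lemma 7] takes them to span $O(n)$ columns. This can fail on a nonuniform mesh, and we have not used it.

### 3.2. A Matching Construction

**Lemma 6.** *For integers $J\ge K\ge1$, some mesh with $O(K)$ columns and $O(JK)$ rows has at least $JK^3$ isolated optima.*

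**Proof.** Take $L_1=2L_2$ large, so that $\emptyset$, $\{2\}$ and $\{2'\}$ are admissible. Let $T=5JK$. The points of $\Gamma$ are given by

$$z_1=\alpha,\quad z_2=\beta,\quad z_{2'}=\alpha'+\beta',\qquad \alpha,\alpha'\in T[K],\quad\beta\in[JK],\quad\beta'\in J[K].$$

Let $H=[3TK]$, $H'=T[2K]$ and $H''=\{-JK,\dots,-J,0,J,\dots,JK\}$. Write $\delta=\operatorname{dist}(\beta,J\mathbb Z)$. We use three terms, whose values on $\Gamma$ satisfy

$$\begin{aligned}q_H(\ell_\emptyset)&=(\alpha+\beta+z_{2'})^2,\\ q_{H'}(\ell_{\{2\}})&=(\alpha+\alpha')^2+2(\alpha+\alpha')(\beta'-\beta),\\ q_{H''}(\ell_{\{2'\}})&\le(\alpha+\beta-z_{2'})^2-\delta^2.\end{aligned}$$

The second line holds because $|\beta'-\beta|<T/2$. The third holds because $\ell_{\{2'\}}\equiv\beta\pmod J$. It is an equality when $\alpha=\alpha'$, since then $|\ell_{\{2'\}}|\le JK$. Take the convex functions

$$\begin{aligned}f_1&=4z_1^2,\\ f_2&=z_2^2+q_{H''}(z_2)=2\beta^2-\delta^2,\\ f_{2'}&=2z_{2'}^2+2q_{H'}(z_{2'})=2z_{2'}^2+2\alpha'^2+4\alpha'\beta'.\end{aligned}$$

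Expanding gives

$$\Phi\ge(\alpha-\alpha')(\alpha-\alpha'-2\beta-2\beta'),$$

with equality when $\alpha=\alpha'$. Since $0\le2\beta+2\beta'<T$, the right side is positive when $\alpha\ne\alpha'$. Thus $\Phi$ has $(K+1)^2(JK+1)$ minimizers. Changing one coordinate within $\Gamma$ moves $\ell_\emptyset$ to another element of $H$, so Lemma 3(b) applies to all of them.

It remains to choose the splittings. The second and third terms have $O(K)$ breakpoints, which go on axis 1. Split each breakpoint of the first term into a multiple of $T$ on axis 1 and a half-integer in $[0,T)$ on axis 2. By Lemma 3(c), there are $O(K)$ columns and $O(T+JK+K^2)=O(JK)$ rows. ∎

Choose $K=\lfloor\varepsilon\min\{n,\sqrt m\}\rfloor$ and $J=\lfloor\varepsilon m/K\rfloor$ for a small constant $\varepsilon$. Transpose the mesh and add empty rows and columns. Together with Section 3.1, this proves the following.

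**Theorem 1.** *For $m\ge n$, every $m\times n$ mesh has $O(\min\{m^2,mn^2\})$ stable pairs. Some weighted $m\times n$ mesh has $\Omega(\min\{m^2,mn^2\})$ isolated optima.*

### 3.3. Three or More Dimensions

Fix $d\ge3$. We construct a plan whose objective vanishes on all of $\Gamma$, although all $2d$ coordinates vary. A term $\ell_P^2$ creates a product $z_jz_l$ for every two indices, and these products must cancel. We arrange this by placing the coordinates on different scales.

Partition $I$ into the *levels*

$$J_0=\{d-1,\ d,\ 1',\ d'\},\qquad J_k=\{k,\ (k+1)'\}\quad(1\le k\le d-2).$$

Take all $L_i$ equal and large. A singleton pattern has $d-1$ free axes and $|\rho_P|=1/(d-1)$. A pattern $J_k$ with $k\ge1$ has $d-2$ free axes and $\rho_P=0$. All of these are admissible, and this is where we need $d\ge3$.

A pattern *separates* two indices if it contains exactly one of them.

**Lemma 7.** *There are nonnegative weights $\lambda_k(P)$, for $0\le k\le d-2$, with the following properties.*

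*(a) The weight $\lambda_0$ is supported on singletons. For $k\ge1$, the weight $\lambda_k$ is supported on singletons and $J_k$. Moreover, $\lambda_k(\{j\})>0$ for $j\in J_k$.*

*(b) Let $\mu_k=\lambda_0+\dots+\lambda_k$. If $j\in J_k$ and $l\ne j$ has level at most $k$, then the patterns separating $j$ and $l$ carry exactly half of the total weight of $\mu_k$.*

**Proof.** Let $\lambda_0$ give weight 1 to each of the four singletons in $J_0$. Two of the four separate any two indices of $J_0$.

For $k\ge1$, suppose that all patterns used so far are subsets of $U=J_0\cup\dots\cup J_{k-1}$. We build $\lambda_k$ in two steps.

First, add weight to singletons in $U$ until, for every $l\in U$, the patterns containing $l$ have the same accumulated weight $\eta>0$. Let $T$ be the accumulated weight of all patterns at this point. The four indices of $J_0$ occur only in singletons, so $T\ge4\eta$.

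Second, write $J_k=\{j_1,j_2\}$. Give weight $T-\eta$ to each of $\{j_1\}$ and $\{j_2\}$, and weight $T-2\eta$ to $J_k$. The total becomes $4(T-\eta)$.

The patterns separating $j_1$ and $j_2$ weigh $2(T-\eta)$. Those separating either of them from $l\in U$ weigh $(T-\eta)+(T-2\eta)+\eta=2(T-\eta)$. ∎

For $d=3$, the weight $\lambda_0$ is 1 on $\{2\}$, $\{3\}$, $\{1'\}$ and $\{3'\}$. The weight $\lambda_1$ is 3 on $\{1\}$ and $\{2'\}$, and 2 on $\{1,2'\}$.

**Lemma 8.** *For every integer $\nu\ge1$, some $d$-dimensional mesh of side $O(\nu)$ with $O(\nu^{d-1})$ requests has at least $(\nu+1)^{2d}$ isolated optima.*

**Proof.** Let $B=9\nu$, and let $\Gamma_j=B^k[\nu]$ for $j\in J_k$. For $z\in\Gamma$ and $0\le k\le d-1$, the coordinates of level below $k$ have sum at most

$$4\nu\,\frac{B^k-1}{B-1}<\frac{B^k}{2}.\tag{3}$$

Let $H_k$ be the set of multiples of $B^k$ in $[-B^{d-1},B^{d-1}]$. The terms of the plan are $\lambda_k(P)\,q_{H_k}(\ell_P(z))$, for all $k$ and $P$ with $\lambda_k(P)>0$.

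Write $\ell_P(z)=\sum_j\xi_jz_j$, where $\xi_j=\pm1$. By (3), the unique element of $H_k$ nearest to $\ell_P(z)$ is the part of this sum from levels $k$ and above. Hence

$$q_{H_k}(\ell_P(z))=\sum_{(j,l)}\xi_j\xi_l\,z_jz_l,\tag{4}$$

where the sum is over ordered pairs, including $j=l$, in which at least one index has level $k$ or above.

Now add all the terms. Let $j\ne l$, and let $k$ be the larger of their levels. By (4), the coefficient of $z_jz_l$ is $2\sum_P\mu_k(P)\,\xi_j\xi_l$. The product $\xi_j\xi_l$ is $-1$ exactly when $P$ separates $j$ and $l$, so this coefficient is zero by Lemma 7(b). For $j\in J_k$, the coefficient of $z_j^2$ is the total weight $T_k$ of $\mu_k$. Taking $f_j=T_kz_j^2$ therefore makes $\Phi=0$ throughout $\Gamma$.

Changing a coordinate $z_j$ with $j\in J_k$ changes the element of $H_k$ nearest to $\ell_{\{j\}}(z)$. Since $\lambda_k(\{j\})>0$, Lemma 3(b) shows that every point of $\Gamma$ gives an isolated optimum.

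Finally, we split the breakpoints. Put $e=d-1-k\ge1$. The breakpoints of $q_{H_k}$ are $B^k(t+\frac12)$ for the integers $-B^e\le t<B^e$. Each is a sum of $e$ parts,

$$B^k(t_0+\tfrac12)+B^{k+1}t_1+\dots+B^{k+e-1}t_{e-1},$$

with integers $|t_i|\le B$. By Lemma 7(a), every pattern in the support of $\lambda_k$ has at least $e$ free axes. For each term, fix $e$ of them, assign one part to each, and assign zero to any others.

Each term then uses $O(B)$ values on each axis, and the number of terms depends only on $d$. There are $O(B^{d-1})$ breakpoints in all. Lemma 3(c) completes the proof. ∎

By Lemma 1, a mesh of side $n$ has at most $n^{2d}$ stable pairs. Taking $\nu=\lfloor\varepsilon n\rfloor$ in Lemma 8 gives our main result.

**Theorem 2.** *Fix $d\ge3$. On $d$-dimensional weighted meshes of side $n$, the maximum number of stable pairs and the maximum number of isolated optima are both $\Theta(n^{2d})$. The lower bound is attained with $O(n^{d-1})$ requests.*

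## 4. BOUNDS FOR UNIFORM MESHES

On a uniform mesh, a standard pair satisfies $j'-j\le i'-i$. So Lemma 5 applies with $\kappa$ equal to the number of columns, both before and after transposition. This proves the upper bound in the next theorem.

**Theorem 3.** *Every uniform $M\times N$ mesh has $O(MN)$ stable pairs. For suitable weights it has $\Omega(MN)$ isolated optima.*

**Proof.** For the lower bound, let $m\ge n\ge1$, $\Gamma_1=[m]$, $\Gamma_2=[n]$, $L_1=8m$ and $L_2=4n$. Let $H=\{-2m,\dots,2m\}$. Use the terms $q_H(\ell_\emptyset)$ and $q_H(\ell_{\{2\}})$, with all breakpoints on axis 1. Take $f_1=2z_1^2$ and $f_2=2z_2^2$. On $\Gamma$,

$$\Phi=2z_1^2+2z_2^2-(z_1+z_2)^2-(z_2-z_1)^2=0.$$

By Lemma 3(b), all points of $\Gamma$ give isolated optima. By Lemma 3(c), all coordinates are multiples of $1/4$, of absolute value $O(m)$ on axis 1 and $O(n)$ on axis 2. Choose $m$ and $n$ to be small constant multiples of $M\ge N$. ∎

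Theorem 2 uses several scales, but the count is already superlinear in three dimensions without them.

**Theorem 4.** *For suitable weights, a uniform $N\times N\times N$ mesh has $\Omega(N^4)$ isolated optima.*

**Proof.** Let all $\Gamma_j=[n]$, all $L_i=24n$, and $H=\{-6n,\dots,6n\}$. Use the terms $q_H(\ell_P)$ for $P=\{1\},\{1'\},\{2,3'\},\{2',3\}$, with the breakpoints of each term on one free axis. Take $f_j=4z_j^2$ for $j\in\{1,1'\}$ and $f_j=8z_j^2$ otherwise. On $\Gamma$, expansion gives

$$\Phi=4(z_2-z_{3'})^2+4(z_{2'}-z_3)^2.$$

There are $(n+1)^4$ minimizers, and Lemma 3(b) applies to each. All coordinates are multiples of $1/4$ of absolute value $O(n)$. ∎

The same cancellation leaves room to encode constraints. Orthogonal sign vectors play a related role in Feige's reduction [6]. We also use the standard device of labeling vertices by a Sidon set.

**Theorem 5.** *Deciding whether a set of requests with integer coordinates and integer weights in $\mathbb R^d$ has an $L_1$ two-median of at most a given cost is W[1]-hard with respect to $d$. This holds even when all numbers are written in unary.*

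**Proof.** We reduce from $k$-Clique, which is W[1]-hard with respect to $k$ [4]. Let the graph have vertices $1,\dots,\nu$, and put $\sigma(v)=v+3\nu v^2$. The number $\sigma(v)+\sigma(v')$ determines $v+v'$ and $v^2+v'^2$, and hence the multiset $\{v,v'\}$.

Take $d=3(k+1)$, $T=2k\sigma(\nu)$, and all $L_i=4\,d!\,T$. Every $P\subseteq\{1,\dots,k+1\}$ is admissible, and axis $d$ is free for it. Let

$$\Gamma_1=\dots=\Gamma_k=\{\sigma(1),\dots,\sigma(\nu)\},\qquad\Gamma_{k+1}=\{-k\sigma(\nu),\dots,0\}.$$

Define functions $\phi_P:\mathbb Z\to\{0,1\}$ as follows.

- $\phi_\emptyset(t)=0$ exactly when $t=0$.
- For $1\le i<j\le k$, $\phi_{\{i,j\}}(t)=0$ exactly when $t=-2(\sigma(v)+\sigma(v'))$ for some edge $vv'$.
- All other $\phi_P$ are identically zero.

The sequence $t^2-\phi_P(t)$ has nonnegative second differences. Let $g_P$ be its piecewise linear interpolation at the integers of $[-T,T]$, extended linearly. Use the terms $g_P(\ell_P)$, with all breakpoints on axis $d$, and take $f_j=2^{k+1}z_j^2$ for $j\le k+1$. Since $\sum_P\ell_P^2=2^{k+1}\sum_jz_j^2$ on $\Gamma$, we have

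$$\Phi(z)=\sum_P\phi_P(\ell_P(z)).$$

If $\Phi(z)=0$, then $\ell_\emptyset(z)=0$, so $\ell_{\{i,j\}}(z)=-2(z_i+z_j)$. Thus $z_1,\dots,z_k$ label pairwise adjacent vertices. Conversely, the labels of a clique, together with $z_{k+1}=-(z_1+\dots+z_k)$, give $\Phi(z)=0$.

By Lemma 3(a), a clique exists exactly when the optimal cost is at most $C$. We can compute $C$ from any one point of $\Gamma$. All coordinates are multiples of $1/2$. By the remark at the end of Section 5, all weights are multiples of $1/4$. The size of every number and the construction time are at most $\psi(k)\,\nu^{O(1)}$ for a computable function $\psi$. Scaling makes all numbers integers. ∎

## 5. PLACING THE REQUESTS

It remains to prove Lemma 3. Let $Z$ be the box spanned by $\Gamma$. As $z$ ranges over $Z$, the two points of $S(z)$ range over boxes $Z_1$ and $Z_2$. Put $\Lambda=\sum_iL_i$. Each of these boxes has diameter at most $\Lambda/2$, and they are at distance at least $3\Lambda/2$ from each other.

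Replace each $f_j$ by its piecewise linear interpolation at $\Gamma_j$. This preserves convexity and the values on $\Gamma$, and it defines $\Phi$ on $Z$.

**Proof of Lemma 3.** We place three groups of requests, merging any that coincide.

*Requests for the terms.* Write the function of a term as an affine function plus $\sum_\tau\omega_\tau|t-\tau|$, where $\tau$ runs over its breakpoints and $\omega_\tau>0$. For each $\tau$, place a request $p$ of weight $2\omega_\tau$ with

$$p_i=\begin{cases}-2L_i&\text{if axis $i$ is low},\\ 2L_i&\text{if axis $i$ is high},\\ \rho_PL_i+\tau_i/2&\text{if axis $i$ is free}.\end{cases}$$

On a low or high axis, $p$ lies beyond both boxes. On a free axis, $|p_i|\le5L_i/8$, so $p$ lies between them. Therefore the distances $D_1,D_2$ from $p$ to the two medians are affine on $Z$, and

$$D_1-D_2=2\sum_{\rm free}p_i-2\sum_{\rm low}L_i+2\sum_{\rm high}L_i-\ell_P(z)=\tau-\ell_P(z).$$

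The request costs $\omega_\tau(D_1+D_2)-\omega_\tau|\ell_P(z)-\tau|$. So this group as a whole costs $-\sum g(\ell_P(z))$ plus an affine function of $z$.

*Requests for the convex part.* Subtract the cost of the first group from $\Phi$. What remains is a sum of convex piecewise linear functions of the single coordinates $z_j$, with breakpoints in $\Gamma_j$. Up to a constant, the $j$th function equals

$$\sum_{t\in\Gamma_j}\gamma_{j,t}\,|z_j-t|,\qquad\gamma_{j,t}\ge0,$$

on its interval. The interior coefficients are half the jumps in slope. Any remaining linear part is supplied by one of the two endpoints.

For each $j$ and $t$, place two requests of weight $\gamma_{j,t}/2$ in the box of the median to which $j$ belongs. Both have the coordinate corresponding to $z_j=t$. All other coordinates are at their minimum in the box for one request, and at their maximum for the other. For $z\in Z$, these two requests are served by that median and cost $\gamma_{j,t}|z_j-t|$ plus a constant.

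*Anchors.* Let $W_0$ be the weight placed so far, and let $C_0$ be an upper bound on its cost over all $S(z)$ with $z\in Z$. Choose an integer $A>\max\{W_0,2C_0/\Lambda\}$. Place requests of weight $A$ at the minimum and maximum corners of each box. Their cost is constant on $Z$ and at most $A\Lambda$. Thus $cost(S(z))=\Phi(z)+C$ on $Z$ for some constant $C$, and (c) holds.

We claim that every pair not of the form $S(z)$ with $z\in Z$ costs strictly more than some pair of that form. If one median serves anchors of both boxes, the cost is at least $3A\Lambda/2>A\Lambda+C_0$. Otherwise, each median serves both anchors of one box. Suppose it is at distance $e>0$ from that box. Moving it to the nearest point of the box saves $2Ae$ on the anchors and adds at most $W_0e$ elsewhere. Doing this for both medians proves the claim.

The sets $\Gamma_j$ divide $Z$ into cells. On each cell the $f_j$ are affine, so $\Phi$ is concave. Its minimum over $Z$ is therefore attained on $\Gamma$, which proves (a).

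For (b), suppose there are other minimizers arbitrarily close to $z$. One of them lies in the relative interior of a face, of positive dimension, of a cell, with $z$ a vertex of that face. By concavity, $\Phi$ is constant on this face, and hence on an edge at $z$. On that edge, however, $\Phi$ is an affine function minus a sum of convex terms, at least one of which is not affine. This is a contradiction, so $S(z)$ is an isolated optimum. ∎

The construction is explicit. Suppose the interpolated $f_j$ and the functions $g$ have integer slopes. Then the $\omega_\tau$ and $\gamma_{j,t}$ are multiples of $1/2$, so all weights are multiples of $1/4$. The weights, and the time needed to compute them, are polynomially bounded in $d$, the $L_i$, the absolute values of the slopes, and the numbers of terms and breakpoints.
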